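\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\bf A Short Privacy Proof for Densified\\ One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent One permutation hashing (OPH) sketches a set for Jaccard similarity estimation by taking one minimum in each of $K$ bins, and densification fills the bins that the set misses. Li and Li (2023) add randomized response to the densified sketch. Their main theorem states that the resulting algorithms, DP-OPH-fix and DP-OPH-re, are $(\epsilon,\delta)$-differentially private when each coordinate receives budget $\epsilon/N$. Here $N$ is the $(1-\delta)$-quantile of the number of coordinates changed by deleting one element.

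\vspace{0.1in}
\noindent We prove this for both algorithms and all parameters, with coordinates rehashed to $b$ bits independently. The proof consists of one conditional probability and its monotonicity, and uses no occupancy formula. A three-term recursion computes $N$. We also find that the explicit formula printed by Li and Li is not the true distribution. For DP-OPH-re, an averaging step shows that their printed $N$ is always safe. For DP-OPH-fix it is not always safe. We give a counterexample, an explicit condition under which it is safe, and an unconditional $(\epsilon,2\delta)$ guarantee.
\end{abstract}

\section{Introduction}

Identify a binary vector of length $D$ with its support in $[D]=\{1,\dots,D\}$. The Jaccard similarity of two supports is
\[
J(S_1,S_2)=\frac{|S_1\cap S_2|}{|S_1\cup S_2|}.
\]
Minwise hashing (MinHash) \citep{broder} estimates it from $K$ hash values per set, and a few bits of each value are enough \citep{bbit}. This paper concerns the privacy of such sketches.

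\subsection{One Permutation Hashing (OPH)}

MinHash spends one permutation on each hash value. OPH \citep{oph} cuts a single permutation into $K$ bins and extracts a value from each. A bin containing no element of the set must borrow from another bin. Under fixed densification \citep{fix} it copies that bin's value (OPH-fix). Under re-randomized densification \citep{re} it hashes that bin's contents again (OPH-re). In both cases a single element can influence many coordinates.

\subsection{Hashing and Differential Privacy}

When the hash functions are secret, MinHash can be differentially private (DP) without added noise \citep{liang}. For public hash functions, \citet{aumuller} used randomized response and reduced privacy to a tail bound on the number $X$ of coordinates in which neighboring sketches differ. \citet{lili} carried this design over to OPH. Their main result, Theorem~3.4 of that paper, is the $(\epsilon,\delta)$-DP of DP-OPH-fix and DP-OPH-re on sets of size at least $f$. Its proof rests on a formula for the mass function of $X$. That formula is assembled from two earlier results: an inclusion--exclusion formula for the number of empty bins \citep{oph} and a recursively defined conditional law for bin loads \citep{re}. We know of no other proof. In a related direction, \citet{kang} used sampling without replacement to simplify the variance analysis of circulant MinHash.

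\subsection{Our Contributions}

Li and Li specify the ``privacy discount factor'' $N$ in two ways: as the $(1-\delta)$-quantile of $X$, and through their formula. The formula turns out not to be the law of $X$, so we distinguish the \emph{exact} factor from the \emph{printed} one and treat both.

\vspace{0.1in}
\noindent\textbf{The short proof.} Section~\ref{sec:proof} proves the theorem with the exact factor, for both variants and all parameters. Given the bins, the tail of $X$ is a decreasing function of two counts, and both counts grow with the set. So the smallest set is the worst case, and the distribution of the counts is never needed. This removes both occupancy results. It also covers sets larger than $f$, for which the original proof gives no argument. For numerical evaluation, one recursion with three nonnegative terms suffices.

\vspace{0.1in}
\noindent\textbf{The printed factor.} Section~\ref{sec:printed} proves that the printed factor is valid for DP-OPH-re without restriction. For DP-OPH-fix the unrestricted claim is false (Proposition~\ref{prop:false}). With the coding that their formula assumes, we prove it whenever $N\ge \frac{3K}{2f}-\frac12$, hence always when $f\ge K$. In all remaining cases we prove it with $\delta/(1-2^{-b})\le2\delta$ in place of $\delta$.

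\vspace{0.1in}
\noindent\textbf{Credit.} Lemma~\ref{lem:rr} is the reduction of \citet{aumuller}, which Li and Li also use. Conditioning on the two counts, and the binomial count of borrowing bins, come from \citet{lili}. Observation~\eqref{eq:select} is the usual consistency property of minwise sampling \citep{manasse}, and \eqref{eq:cheb} is Chebyshev's sum inequality. All of these are proved below.

\section{Background on $b$-bit Coding and Differential Privacy}

\noindent\textbf{$b$-bit coding.} Like Li and Li, we model the reduction to $b\ge1$ bits by uniform rehashing. The $k$-th hash value $h_k(S)\in[D]$ gets the code $c_k(S)=g_k(h_k(S))$, where $g_k:[D]\to\{0,\dots,2^b-1\}$ is a table with independent uniform entries. Two distinct values get distinct codes with probability
\[
q=1-2^{-b}\ge\tfrac12 .
\]
Li and Li do not say how the tables of different coordinates are related. Unless stated otherwise we use \emph{separate tables}: $g_1,\dots,g_K$ are independent. This is the convention of \citet{aumuller}, and the printed formula for OPH-re presupposes it. The printed formula for OPH-fix instead lets copies of a value share a code. This corresponds to \emph{one table}, $g_1=\dots=g_K$, which we treat in Section~\ref{sec:fix}.

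\vspace{0.1in}
\noindent\textbf{Differential privacy.} The \emph{seed} consists of all the randomness used for hashing and coding. It is drawn independently of the data and is public, so we count it as part of the output. Fix $1\le f\le D$.

\begin{definition}[Neighboring sets]\label{def:neighbor}
Neighbors are pairs $S\subseteq[D]$ and $S'=S\setminus\{i\}$ with $i\in S$, $|S|\ge f$ and $S'\neq\emptyset$.
\end{definition}

This includes every pair of vectors that differ in one entry and have at least $f$ ones each.

\begin{definition}[Differential privacy \citep{dmns,dkmmn}]
An algorithm $\A$ is $(\epsilon,\delta)$-DP if, for all neighbors $S,S'$ taken in either order and all sets $U$ of outputs,
\begin{equation}\label{eq:dp}
P(\A(S)\in U)\le e^\epsilon P(\A(S')\in U)+\delta .
\end{equation}
\end{definition}

\section{Densified Hashing with Differential Privacy}

\subsection{One Permutation Hashing and Densification}

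Let $D=Kd$. A uniform permutation $\pi$ of $[D]$ defines the bins $\B=(\B_1,\dots,\B_K)$, where $\B_t=\pi^{-1}\{(t-1)d+1,\dots,td\}$. Let $j_{t,r}$ be the $r$-th smallest element of $\B_t$, and write
\[
\pi(j_{t,r})=(t-1)d+\tau_t(r).
\]
Specifying $\pi$ is the same as specifying $\B$ and $\tau_1,\dots,\tau_K$. So given $\B$, the $\tau_t$ are independent uniform permutations of $[d]$. Each coordinate $k$ also has a search list, which starts with bin $k$ and continues through the other bins in uniformly random order. The $K$ lists, $\pi$, and the collection of tables are mutually independent.

Algorithm~\ref{alg} combines Algorithms~2--4 of \citet{lili}. Their ``partial permutation'' of bin $k$ is $\tau_k^{-1}$.

\begin{algorithm}[h]
\textbf{Input:} Nonempty $S\subseteq[D]$; the seed; $\epsilon>0$; an integer $N\ge1$

\textbf{Output:} $\A(S)=(\text{seed},\tilde h_1,\dots,\tilde h_K)$
\begin{algorithmic}[1]
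\For{$k=1$ to $K$}
\State $t\gets$ the first bin in list $k$ that meets $S$ \Comment{$k$ \emph{reads} bin $t$}
\State $\tau\gets\tau_k^{-1}$ if the variant is OPH-re and $t\ne k$; otherwise $\tau\gets\tau_t$
\State $r\gets$ the minimizer of $\tau(r)$ subject to $j_{t,r}\in S$ \Comment{$k$ \emph{selects} $j_{t,r}$}
\State $h_k(S)\gets(t-1)d+\tau(r)$, \quad $c_k(S)\gets g_k(h_k(S))$
\State Privately draw $\tilde h_k\in\{0,\dots,2^b-1\}$, with weight $e^{\epsilon/N}$ on $c_k(S)$ and $1$ on each other value
\EndFor
\end{algorithmic}
\caption{DP-OPH-fix and DP-OPH-re \citep{lili}}\label{alg}
\end{algorithm}

Deleting an element that $k$ did not select leaves $h_k$ unchanged. Deleting the selected element either raises the minimum or moves $k$ to another bin, whose values lie in a disjoint range. Thus
\begin{equation}\label{eq:select}
h_k(S)\ne h_k(S\setminus\{i\})\quad\Longleftrightarrow\quad k\text{ selects }i\text{ from }S .
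\end{equation}

\subsection{Privacy of DP-OPH}\label{sec:proof}

For neighbors $S$ and $S'=S\setminus\{i\}$, let $X$ be the Hamming distance between the code vectors $c(S)$ and $c(S')$. It is a function of the seed.

\begin{lemma}\label{lem:rr}
If $P(X>N)\le\delta$, then \eqref{eq:dp} holds for $S,S'$ in either order.
\end{lemma}

\begin{proof}
Given the seed, input $S$ produces $\tilde h=y$ with probability
\begin{equation}\label{eq:rr}
C\,e^{-\epsilon\,\mathrm{dist}(y,\,c(S))/N},\qquad C=\big(1+(2^b-1)e^{-\epsilon/N}\big)^{-K}.
\end{equation}
If $X\le N$, the triangle inequality shows that exchanging $S$ and $S'$ changes this by a factor of at most $e^\epsilon$. The other seeds have total probability at most $\delta$.
\end{proof}

For $1\le m\le K$ and $0\le\theta\le1$, define, with independent summands,
\[
G_m(\theta)=P\big(\Ber(\theta)+\Bin(K-m,\theta/m)>N\big),
\qquad
\phi(m,z)=\begin{cases}G_m(q)/z&\text{for OPH-fix},\\ G_m(q/z)&\text{for OPH-re}.\end{cases}
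\]
Raising $m$ or lowering $\theta$ can only remove trials and lower success probabilities. Hence $\phi$ is nonincreasing in both arguments.

\begin{lemma}\label{lem:cond}
Let $m$ be the number of bins that meet $S$, and $z$ the number of elements of $S$ in the bin of $i$. Then $P(X>N\mid\B)=\phi(m,z)$.
\end{lemma}

\begin{proof}
The bin of $i$ is read by its own coordinate, and by each of the $K-m$ coordinates with an empty bin independently with probability $1/m$. No other coordinate reads it. In OPH-fix the readers use the same uniform permutation, so with probability $1/z$ they all select $i$, and otherwise none does. In OPH-re they use independent uniform permutations, so each selects $i$ independently with probability $1/z$. By \eqref{eq:select}, only coordinates that select $i$ can change their codes, and each does so independently with probability $q$.
\end{proof}

Let $(M,Z)$ be the counts $(m,z)$ for a set $S_0\ni i$ of size exactly $f$. The bins form a uniformly random partition, so the law of $(M,Z)$ does not depend on $S_0$ or $i$. Put
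\[
F(N)=1-\E\,\phi(M,Z).
\]
By Lemma~\ref{lem:cond}, $F$ is the distribution function of $X$ for neighbors with $|S|=f$. The \emph{exact factor} is the least $N\ge1$ with $F(N)\ge1-\delta$.

\begin{theorem}\label{thm:main}
If $F(N)\ge1-\delta$, then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. This holds for both DP-OPH-fix and DP-OPH-re.
\end{theorem}

\begin{proof}
Given neighbors $S$ and $S\setminus\{i\}$, choose $S_0\subseteq S$ of size $f$ containing $i$. For every $\B$ we have $m\ge M$ and $z\ge Z$. Therefore
\[
P(X>N)=\E\,\phi(m,z)\le\E\,\phi(M,Z)\le\delta ,
\]
and Lemma~\ref{lem:rr} applies.
\end{proof}

\noindent\textbf{Computing $N$.} Reveal $\pi$ on $S_0$ one element at a time, starting with $i$, and let $p_n$ be the law of the two counts after $n$ elements. In state $(m,z)$ there are $D-n$ free positions. Of these, $(K-m)d$ lie in empty bins, $d-z$ lie in the bin of $i$, and the rest change neither count. So $p_1$ is the point mass at $(1,1)$, and
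\begin{align*}
(D-n)\,p_{n+1}(m,z)={}&(K-m+1)d\;p_n(m-1,z)+(d-z+1)\,p_n(m,z-1)\\
&+\big((m-1)d-n+z\big)\,p_n(m,z).
\end{align*}
Then $F(N)=1-\sum_{m,z}p_f(m,z)\,\phi(m,z)$.

\section{Comparison: Exact versus Printed Discount Factor}\label{sec:printed}

Lemma~3.3 of \citet{lili} expresses $P(X=x)$ as a mixture over the number $m$ of nonempty bins and a bin load $z$. Summed over all $x>N$, its components are
\[
\psi(m,z)=\begin{cases}(q/z)\,G_m(1)&\text{for OPH-fix},\\ G_m(q/z)&\text{for OPH-re},\end{cases}
\]
which are again nonincreasing in both arguments. In the mixture, $m$ has the law of $M$. Given $m$, the weight of $z$ is the fraction of $f$-subsets of $m$ given bins, meeting all of them, that put $z$ elements in the first. By symmetry this is the law of the load of a \emph{uniformly chosen} nonempty bin. So if $Z_1,\dots,Z_M$ are the nonzero loads of $S_0$, the printed tail probability is
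\[
T(N)=\E\Big[\frac1M\sum_{t=1}^M\psi(M,Z_t)\Big].
\]
The \emph{printed factor} is the least $N\ge1$ with $T(N)\le\delta$.

The bin of $i$, however, is chosen in proportion to its load. Averaging over $i\in S_0$ gives, for any function $\chi$,
\begin{equation}\label{eq:bias}
\E\,\chi(M,Z)=\E\Big[\frac1f\sum_{t=1}^M Z_t\,\chi(M,Z_t)\Big].
\end{equation}
For example, when $D=4$, $K=2$ and $f=3$, the loads are always $1$ and $2$. Then $P(X>0)=2q/3$ for both variants, whereas $T(0)=3q/4$.

\subsection{Re-randomized Densification}

The choice of weights errs on the safe side. For loads $z_1+\dots+z_m=f$ and $\psi_t=\psi(m,z_t)$, expanding the products gives
\begin{equation}\label{eq:cheb}
\frac1m\sum_t\psi_t-\frac1f\sum_tz_t\psi_t=\frac1{mf}\sum_{t<t'}(z_{t'}-z_t)(\psi_t-\psi_{t'}).
\end{equation}
Every term on the right is nonnegative. With \eqref{eq:bias}, we obtain for both variants
\begin{equation}\label{eq:safe}
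\E\,\psi(M,Z)\le T(N).
\end{equation}

\begin{theorem}\label{thm:re}
DP-OPH-re with the printed factor is $(\epsilon,\delta)$-DP. Its exact factor is never larger than its printed factor.
\end{theorem}

\begin{proof}
Here $\phi=\psi$, so $1-F(N)\le T(N)\le\delta$ by \eqref{eq:safe}. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Fixed Densification}\label{sec:fix}

The printed formula for OPH-fix assumes that the readers of the bin of $i$ change their codes all together or not at all. With one table this is correct when $z\ge2$. When $z=1$, deleting $i$ empties the bin and its readers scatter to different bins. The next lemma bounds the effect.

\begin{lemma}\label{lem:linear}
Let $\lambda_m=\max\{1,\frac{K-m}{mN}\}$. Then $G_m(\theta)\le\lambda_m\theta\,G_m(1)$ for $0\le\theta\le1$.
\end{lemma}

\begin{proof}
The claim is immediate for $\theta=0$ and for $\theta\ge1/\lambda_m$. It remains to show that $G_m(\theta)/\theta$ is nondecreasing on $(0,1/\lambda_m]$. With $n=K-m$ and $p=\theta/m$,
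\[
\frac{G_m(\theta)}{\theta}=\binom nNp^N(1-p)^{n-N}+\frac1m\sum_{y>N}\binom ny p^{y-1}(1-p)^{n-y}.
\]
Each nonzero term is a positive multiple of $p^\alpha(1-p)^\beta$ with $\alpha\ge N$ and $\alpha+\beta\le n$. Such a term is nondecreasing as long as $np\le N$, which holds on this interval.
\end{proof}

\begin{theorem}\label{thm:fix}
Run DP-OPH-fix with the printed factor $N$.
\begin{enumerate}
\item[(a)] With one table or with separate tables, it is $(\epsilon,\delta/q)$-DP.
\item[(b)] With one table, it is $(\epsilon,\delta)$-DP provided that
\begin{equation}\label{eq:condition}
N+q\ge(2-q)K/f .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rr} holds for either coding, so it suffices to bound $P(X>N)$.

Take one table and condition on $\B$. The readers of the bin of $i$ are as in Lemma~\ref{lem:cond}. If $z\ge2$, they share one code on $S$ and one code on $S'$. These differ with probability $q/z$, independently of the lists, so $P(X>N\mid\B)=\psi(m,z)$.

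If $z=1$, let $\theta$ be the fraction of the other $m-1$ nonempty bins whose code differs from that of the bin of $i$. Then $\E[\theta\mid\B]=q$. After the deletion each reader moves to the next nonempty bin in its list, which is uniform among those $m-1$. Given $\pi$ and the table, the readers therefore change their codes independently with probability $\theta$. By Lemma~\ref{lem:linear} and $G_m(\theta)\le G_m(1)$,
\[
P(X>N\mid\B)=\E[G_m(\theta)\mid\B]\le\rho_m\,\psi(m,1),\qquad\rho_m=\min\{\lambda_m,1/q\}.
\]

Let $\chi(m,1)=\rho_m\psi(m,1)$, and $\chi(m,z)=\psi(m,z)$ for $z\ge2$. Since $\rho_m\ge1$ is nonincreasing in $m$, $\chi$ is nonincreasing in both arguments. Passing to $S_0\subseteq S$ as in Theorem~\ref{thm:main} gives $P(X>N)\le\E\,\chi(M,Z)$. With separate tables we had $P(X>N)\le\E\,\phi(M,Z)$. Both $\chi$ and $\phi$ are at most $\psi/q$, so \eqref{eq:safe} proves (a).

For (b), fix the loads $z_1,\dots,z_m$ of $S_0$. Let $s$ of them equal $1$, and write $\rho=\rho_m$. Replacing $\psi$ by $\chi$ increases $\frac1f\sum_tz_t\psi_t$ by $\frac sf(\rho-1)\psi(m,1)$. On the other hand, the pairs containing a load $1$ contribute to the right side of \eqref{eq:cheb} the amount
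\[
\frac{s\,\psi(m,1)}{mf}\sum_t(z_t-1)\Big(1-\frac1{z_t}\Big)\ \ge\ \frac sf\cdot\frac{f-m}{2m}\,\psi(m,1).
\]
This covers the increase if $f/m\ge2\rho-1$. That inequality is trivial for $\rho=1$. For $\rho>1$ we have $\rho\le\frac{K-m}{mN}$ and $\rho q\le1$, so it follows from
\[
\frac Km\ge\rho N+1\ge\rho(N+q)\ge\rho(2-q)\frac Kf\ge(2\rho-1)\frac Kf .
\]
Hence $\frac1f\sum_tz_t\chi(m,z_t)\le\frac1m\sum_t\psi_t$ for all loads. By \eqref{eq:bias}, $\E\,\chi(M,Z)\le T(N)\le\delta$.
\end{proof}

\noindent\textbf{When the condition holds.} Since $q\ge\frac12$, condition \eqref{eq:condition} follows from $N\ge\frac{3K}{2f}-\frac12$. In particular it always holds when $f\ge K$. When $f<K$, it holds as soon as
\[
\delta<\tfrac14\,P\big(Y\ge\tfrac32\,\E Y\big),\qquad Y\sim\Bin(K-f,1/f).
\]
Indeed, if \eqref{eq:condition} fails, then $N-1<\frac32\E Y$, so $G_f(1)\ge P(Y\ge\frac32\E Y)$. Also $M\le f$ and $\E Z=1+\frac{(f-1)(d-1)}{D-1}\le2$. By \eqref{eq:safe} and Jensen's inequality, $\delta\ge T(N)\ge q\,G_f(1)\,\E[1/Z]\ge\frac14G_f(1)$.

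\subsection{Sharpness and Counterexamples}

\begin{lemma}\label{lem:converse}
Fix $N$, $\delta$ and either coding. If \eqref{eq:dp} holds for the neighbors $S,S'$ for every $\epsilon>0$, then $P(X>N)\le\delta$.
\end{lemma}

\begin{proof}
Let $U$ be the set of outputs whose seed has $X>N$ and whose sketch $\tilde h$ equals $c(S)$. By \eqref{eq:rr},
\[
\delta\ge P(\A(S)\in U)-e^\epsilon P(\A(S')\in U)\ge C\,(1-e^{-\epsilon/N})\,P(X>N).
\]
Let $\epsilon\to\infty$, so that $C\to1$.
\end{proof}

Thus Theorem~\ref{thm:main} is sharp. For $f\ge2$ and the neighbors of Definition~\ref{def:neighbor}, the exact factor is the smallest positive integer that works for all $\epsilon$. The lemma also shows that the restrictions made above cannot simply be dropped.

\begin{proposition}\label{prop:false}
Each of the following fails to be $(\epsilon,\delta)$-DP for some parameters, even on neighbors that both have at least $f$ elements:
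\begin{enumerate}
\item[(a)] DP-OPH-fix with the printed factor, under either coding;
\item[(b)] either variant with one table, when $N$ is the true $(1-\delta)$-quantile of $X$ at $|S|=f$;
\item[(c)] DP-OPH-re with one table and the printed factor, for any given $0<\delta<1/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $D=K$, $b=1$, $f=2$ and $|S|=3$. Every bin has one element, so the two variants compute the same hashes, and $(m,z)=(3,1)$. With separate tables, $P(X>N)=G_3(\frac12)$. With one table, the fraction $\theta$ in the proof of Theorem~\ref{thm:fix} equals $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$. In that case $P(X>N)=\frac12G_3(\frac12)+\frac14G_3(1)$. By Lemma~\ref{lem:converse}, it suffices to make the relevant probability exceed $\delta$.

(a) Let $K=16$ and $\delta=T(1)=\frac12(1-2^{-14})$, which is less than $T(0)=\frac12$. The printed factor is $N=1$. We have $G_3(\frac12)=1-\frac{23}{10}(\frac56)^{13}>0.78$ and $G_3(1)=1-(\frac23)^{13}>0.99$. So $P(X>1)>0.63>\delta$ under both codings.

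(b) For a set of size $2$ and one table, $\theta$ is a fair bit, so the printed OPH-fix law is the true one. The example in (a) applies.

(c) The printed law is $\Ber(\frac12)+\Bin(K-2,\frac14)$, so $N/K\to\frac14$ as $K\to\infty$. Since $\Bin(K-3,\frac13)/K\to\frac13$ in probability, $G_3(1)\to1$. Hence $P(X>N)>\delta$ for large $K$.
\end{proof}

\section{Conclusion}

The privacy of densified DP-OPH follows from the randomized response bound, one conditional tail probability, and the fact that this probability decreases as the set grows. With separate tables and the exact factor, the guarantee holds for both variants and all parameters. The factor printed by \citet{lili} is also valid for DP-OPH-re, and for DP-OPH-fix with one table under \eqref{eq:condition}.

\vspace{0.1in}
\noindent Our counterexample for the printed DP-OPH-fix factor has $\delta$ close to $1/2$. We have not determined whether \eqref{eq:condition} can be removed for all $\delta$ below some absolute constant. Theorem~\ref{thm:fix}(a) shows that at most a factor $1/(1-2^{-b})$ in $\delta$ is at stake.

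\end{document}
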